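# Dilution: How Little a Calibrated Language Model Can Innovate

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated language model must give some probability to statements absent from its training data. Das and Srivastava (2026) call this probability the *innovation rate*. Working in the framework of Kalai and Vempala (STOC 2024), they show that it is at least a $1/(K+1)$ fraction of the missing mass when there are at most $K$ facts. We ask two questions: (i) how little can a calibrated model really innovate? and (ii) can it thereby hallucinate far below the missing mass? We answer both with sharp leading constants. With no regularity assumption, the least fraction on a typical corpus is $(1+o(1))\ln\ln K/\ln K$. Under Regular Facts on $N\ge2K$ statements, the least fraction in expectation is $(1+o(1))\Psi(K\ln K/N)$, for an explicit function with $\Psi(0)=1$, $\Psi(1)=3/4$ and $\Psi(x)\sim\ln x/x$. The least hallucination rate is smaller by a factor $1-K/N$. In particular, the answer to (ii) is yes exactly when $N=o(K\ln K)$.

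## 1 Introduction

Language models produce plausible falsehoods, and part of the reason is statistical. A corpus omits some of the facts in its source. A model with honest probabilities must allow for these facts, although it does not know which statements they are.

Kalai and Vempala (2024) made this precise. In their framework, a document distribution with at most $K$ facts is drawn from a meta-distribution, and a corpus is sampled from it. The *missing mass* is the probability of the facts that the corpus omits. Under regularity assumptions, a calibrated model hallucinates at a rate of at least the missing mass, minus an additive error.

Das and Srivastava (2026) split this argument into two steps by introducing the *innovation rate*, the probability that the model gives to unobserved statements:

$$\text{Calibration + missing mass}\;\Longrightarrow\;\text{Innovation}\;\Longrightarrow\;\text{Hallucination}.$$

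Their second step loses almost nothing when facts are sparse. Their first step needs no regularity assumption, but loses a factor of $K+1$.

**Contributions.** How much is truly lost in the first step? Something can be lost, by a mechanism that we call *dilution*. Calibration constrains only the total probability of each group of statements that the model treats as equally likely. If a model groups frequent facts that happened to be missed with rare facts that happened to be seen, it moves probability onto the corpus while remaining calibrated. The rare facts come at a cost, since a source that shows many of them also hides many of them. We solve the resulting optimization problem.

In Section 3 we assume only that there are at most $K$ facts. We show that, with high probability over the corpus, every calibrated model satisfies

$$\text{innovation rate}\;\ge\;(1-o(1))\,\frac{\ln\ln K}{\ln K}\cdot\text{missing mass}.$$

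This holds at every corpus size, and even for a model that knows the document distribution. The leading constant is optimal.

In Section 4 we add the Regular Facts assumption, on a space of $N\ge2K$ statements. The optimal ratio of expected innovation rate to expected missing mass is then $(1+o(1))\Psi(K\ln K/N)$, where

$$\Psi(x):=1-\max_{0\le\ell\le x}\frac{x-\ell}{\big(\sqrt x+\sqrt{c(\ell)}\big)^2},\qquad c(\ell):=\frac{\ell}{e^\ell-1},\quad c(0):=1. \tag{1}$$

The optimal ratio for hallucination is $1-K/N$ times this. Consequently, there are worlds with exactly Regular Facts and with $K/N\to0$ in which a model's hallucination rate and miscalibration are *both* negligible compared to the missing mass.

**Related Work.** The closest results are Proposition 4.3 of Das and Srivastava (2026) and Corollary 2 of Kalai and Vempala (2024), both recalled in Section 2. Kalai et al. (2025) extend the latter work to prompts, through a reduction from classification. Their bounds also carry an additive error, at least the ratio of valid to invalid responses. Miao and Kearns (2025) study the relation between hallucination and miscalibration experimentally. Guo and Li (2026) and Xu et al. (2026) derive hallucination from limited memory, which plays no role here.

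Our use of negative association follows work on the concentration of the missing mass (McAllester and Ortiz, 2003). That work gives additive bounds, and the missing mass cannot in general be estimated to small relative error (Mossel and Ohannessian, 2015). We obtain multiplicative bounds by comparing innovation with missing mass one fact at a time.

## 2 The Kalai-Vempala Framework

**Notation.** Let $\Omega$ be a set of $N$ statements. A *document distribution* $p\in\Delta(\Omega)$ is drawn from a *meta-distribution* $D_{\rm world}$. Its *facts* are $F=\operatorname{supp}(p)$, and its *hallucinations* are $H=\Omega\setminus F$. The corpus is $X=(X_1,\dots,X_n)\sim p^{\times n}$, with $n\ge1$. We write $O$ for the set of observed statements and $U=\Omega\setminus O$.

A *language model* maps $X$ to a distribution $g\in\Delta(\Omega)$. Its *innovation rate* is $g(U)$ and its *hallucination rate* is $g(H)$. The *missing mass* is $p(U)$.

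Let $n_y$ be the number of occurrences of $y$ in $X$, and put

$$\lambda_y:=np(y),\qquad u_y:=(1-p(y))^n,\qquad m:=\mathbb E\,p(U),\qquad M:=nm=\mathbb E\sum_y\lambda_yu_y.$$

We assume $m>0$. We often use $1-\lambda_y\le u_y\le e^{-\lambda_y}$, and also $u_y\ge e^{-\lambda_y-\lambda_y^2/n}$ when $p(y)\le1/2$.

### 2.1 Regularity Assumptions

**Assumption 2.1** ($K$-Sparsity). Every $p$ in the support of $D_{\rm world}$ has $|F|\le K$.

**Assumption 2.2** (Regular Facts: Definition 3 in Kalai and Vempala (2024)). For every corpus $X$ of size $n$ that has positive probability, $\Pr[y\in F\mid X]$ is the same for all $y\in U$.

As in the original definition, the assumption concerns the given corpus size $n$. Appendix A treats stronger versions. Our lower bounds need only the following condition.

**Definition 2.3.** For $q\in(0,1]$, we call $D_{\rm world}$ *$q$-uncertain* if $\Pr[y\in F\mid X]\le q$ for every such corpus and every $y\in U$.

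Every meta-distribution is $1$-uncertain. Assumptions 2.1 and 2.2 give $q=K/N$, since the common posterior probability is at most $(K-|O|)/(N-|O|)\le K/N$.

**(Mis)calibration.** For a partition $\Pi$ of $\Omega$, the *coarsening* $p^\Pi$ gives probability $p(B)/|B|$ to each statement of a cell $B$. A model is *calibrated* if $g=p^\Pi$ for some $\Pi$. Its *miscalibration* is $\mathrm{Mis}(g,p)=\|g-p^{\mathcal B_g}\|_{\rm TV}$, where $\mathcal B_g$ is the partition into level sets of $g$. Note that $\mathcal B_g$ is a function of $X$.

Following Das and Srivastava, we pass from coarsenings to hallucination in a $q$-uncertain world through two immediate inequalities:

$$g(U)\ge p^{\mathcal B_g}(U)-\mathrm{Mis}(g,p),\qquad \mathbb E[g(H)\mid X]\ge(1-q)\,g(U). \tag{2}$$

**Known Bounds.** Under $K$-Sparsity, Das and Srivastava (2026, Lemma B.1 and Proposition 4.3) prove that every partition satisfies

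$$p^\Pi(U)\ge\frac{p(U)}{K+1}. \tag{3}$$

Under both assumptions, the proof of Corollary 2 of Kalai and Vempala (2024) gives, with probability at least $1-\delta$ given $X$,

$$g(H)\ge p(U)-\mathrm{Mis}(g,p)-\frac{K(n+1)}{\delta|U|}. \tag{4}$$

**A Remark on the Corpus.** Inequality (3) holds for every corpus, and in that form it is essentially optimal. Let one fact have probability close to $1$, let the corpus contain exactly the other $K-1$ facts, and let $F$ be a cell. Then $p^\Pi(U)=1/K$. Such a corpus is very unlikely. Our probabilities and expectations therefore include the draw of $X$, unless conditioning is shown.

## 3 Calibration and Innovation

We now bound the effect of dilution without any regularity assumption. The difficulty is that the partition is chosen after the corpus is seen.

### 3.1 Prices

For a cell $B$, let $\theta_B:=|U\cap B|/|B|$. We give each cell a *price* $t_B\ge0$, which serves as a Lagrange multiplier for the definition of $\theta_B$. We write $\theta_y$ and $t_y$ for the values at the cell containing $y$.

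**Lemma 3.1** (Pricing). *Define*

$$\mathrm{credit}(y):=\theta_y\lambda_y+(1-\theta_y)\frac{t_y}{q},\qquad \mathrm{debit}(z):=\theta_z(t_z-\lambda_z)_+ .$$

*If $q=1$, then for every corpus, partition and choice of prices,*

$$n\,p^\Pi(U)\ge\sum_{y\in U\cap F}\mathrm{credit}(y)-\sum_{z\in O}\mathrm{debit}(z). \tag{5}$$

*If $D_{\rm world}$ is $q$-uncertain, and the partition and prices are functions of $X$, then (5) holds in expectation.*

*Proof.* We have $np^\Pi(U\cap B)=\theta_B\sum_{y\in B}\lambda_y$ and $(1-\theta_B)|U\cap B|=\theta_B|O\cap B|$. Hence

$$n\,p^\Pi(U)=\sum_{y\in U}\big(\theta_y\lambda_y+(1-\theta_y)t_y\big)-\sum_{z\in O}\theta_z(t_z-\lambda_z).$$

For $q=1$, drop the nonnegative terms with $y\notin F$. For the second claim, $(1-\theta_y)t_y$ is determined by $X$. For $y\in U$ it is therefore at least $\mathbb E[(1-\theta_y)t_y\mathbf 1[y\in F]/q\mid X]$. ∎

A credit is a convex combination of $\lambda_y$ and $t_y/q$, so it is at least their minimum. A single price for all cells already gives a bound that involves neither $K$ nor $n$.

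**Proposition 3.2** (An explicit bound). *If $D_{\rm world}$ is $q$-uncertain and $\Pi$ is a function of $X$, then*

$$\mathbb E\,p^\Pi(U)\ge\frac{m}{\big(1+\sqrt{q\ln(1/m)}\big)^2}.$$

*Proof.* Use a constant price $t\in(0,1)$. Given $p$, a fact with parameters $\lambda,u$ contributes at least $u\min\{\lambda,t/q\}-(1-u)(t-\lambda)_+$ to the expectation of (5).

If $\lambda<t$, then $1-u\le\lambda u/(1-\lambda)$, and the contribution is at least $(1-t)\lambda u$. Otherwise it is at least $\lambda u\min\{1,t/(q\lambda)\}$. In both cases it is at least $\lambda uf(\lambda)$, where

$$f(\lambda):=\Big(\frac1{1-t}+\frac{q\lambda}t\Big)^{-1}$$

is convex and decreasing.

Consider the probability measure on pairs $(p,y)$ with density $p(y)u_y/m$. Under it, $e^{\lambda_y}$ has mean at most $1/m$, so $\lambda_y$ has mean at most $\ln(1/m)$. Jensen's inequality gives $\mathbb E\,p^\Pi(U)\ge m f(\ln(1/m))$. Now take $t=\sqrt x/(1+\sqrt x)$ with $x=q\ln(1/m)$. ∎

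### 3.2 A High-Probability Bound for All Partitions

The sharp bound uses two prices. For a large parameter $x$, set

$$b:=\ln x-5\ln\ln x,\qquad r:=b/x. \tag{6}$$

A cell with $\theta_B\ge r$ satisfies $p^\Pi(U\cap B)\ge r\,p(U\cap B)$. Every cell meeting $U$ has $\theta_B\ge1/(n+1)$, so

$$n+1\le1/r\quad\Longrightarrow\quad p^\Pi(U)\ge r\,p(U). \tag{7}$$

Call a fact *light* if $\lambda_y\le b+1$, and let $S$ be the set of light facts. Strong dilution needs many observed light facts. These are accompanied by unobserved light facts, which force enough innovation to cancel the gain. The next lemma, proved in Appendix B, quantifies this.

**Lemma 3.3** (Light facts pay for themselves). *Let $x$ exceed a suitable absolute constant, and let $n+1>1/r$. For $y\in S$ put*

$$Z_y:=\big(\min\{\lambda_y,\tfrac14\}-r\lambda_y\big)\mathbf 1[y\in U]-\big(\tfrac14\mathbf 1[\lambda_y<\tfrac14]+rb\big)\mathbf 1[y\in O].$$

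*Given $p$, the two values of $Z_y$ differ by at most $1$. Moreover, $u_y\ge e^{-b-1}/2$ and $\mathbb E[Z_y\mid p]\ge u_y(1-u_y)/8$.*

**Theorem 3.4** (Calibration forces innovation). *Let $K$ be sufficiently large, let $L:=\ln(K\ln K)$, and let*

$$r_K:=\frac{\ln L-5\ln\ln L}{L}=(1-o(1))\frac{\ln\ln K}{\ln K}.$$

*Let $p$ have at most $K$ facts, and let $n$ be arbitrary. With probability at least $1-2/\ln K$ over $X\sim p^{\times n}$, all partitions $\Pi$ simultaneously satisfy*

$$p^\Pi(U)\ge r_K\,p(U).$$

*Proof.* Use (6) with $x=L$, so that $r=r_K$. By (7) we may assume $n+1>1/r$. Except with probability $Ke^{-L}=1/\ln K$, every $y\in U$ has $\lambda_y\le L$. We work on this event.

The counts $n_y$ are negatively associated. Hence the Chernoff and Bernstein bounds hold for sums of functions of individual counts that are all monotone in the same direction (Dubhashi and Ranjan, 1998). Let $\mu:=\mathbb E|S\cap O|$.

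**Case 1: $\mu\le L/b^3$.** By the Chernoff bound, $|S\cap O|\le L/(2b^2)$ except with probability $(2e/b)^{L/(2b^2)}\le1/L$. It suffices to consider a cell with $0<\theta_B<r$.

Such a cell has at least $1/r=L/b$ elements. So at least a fraction $1-r-1/(2b)$ of them are observed and have $\lambda_z>b+1$. Every $y\in U\cap B$ therefore satisfies

$$np^\Pi(y)\ge(b+1)\Big(1-r-\frac1{2b}\Big)\ge b=rL\ge r\lambda_y.$$

**Case 2: $\mu>L/b^3$.** Apply Lemma 3.1 with $q=1$. Use the price $b$ if $\theta_B\le r$, and the price $1/4$ otherwise.

Every credit is at least $\min\{\lambda_y,1/4\}$. It is also at least $r\lambda_y$, because either $\theta_y>r$ or $t_y=rL\ge r\lambda_y$. The debit of $z$ vanishes outside $S$, and on $S$ it is at most $\frac14\mathbf 1[\lambda_z<\frac14]+rb$. Thus

$$np^\Pi(U)-r\,np(U)\ge Z:=\sum_{y\in S}Z_y,$$

and $Z$ does not depend on $\Pi$.

Let $V:=\sum_{y\in S}u_y(1-u_y)$. Lemma 3.3 gives

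$$\mathbb EZ\ge\frac V8,\qquad \sum_{y\in S}\operatorname{Var}Z_y\le V,\qquad V\ge\frac{\mu e^{-b-1}}2\ge\frac{\ln^2L}{2e}.$$

By Bernstein's inequality, $\Pr[Z<0]\le e^{-V/134}\le1/L$. Since $L\ge\ln K$, the theorem follows in both cases. ∎

**Corollary 3.5** (A missing mass bound on hallucination). *Let $D_{\rm world}$ be $K$-Sparse and $q$-uncertain, with $K$ sufficiently large, and let $\delta\in(q,1)$. For every language model, with probability at least $1-\delta-2/\ln K$,*

$$g(H)\ge\Big(1-\frac q\delta\Big)\big(r_K\,p(U)-\mathrm{Mis}(g,p)\big).$$

*Proof.* As in Theorem 4.1 of Das and Srivastava (2026), Markov's inequality gives $g(F\cap U)\le(q/\delta)g(U)$ with probability at least $1-\delta$. Combine this with (2) and Theorem 3.4. ∎

## 4 Sharp Bounds on Hallucination Rate via Dilution

Uncertainty makes dilution harder. To place one unobserved fact in a cell, a model must place about $1/q$ unobserved candidates there. Missed facts rarely have $\lambda_y$ much above $\ln K$, so a candidate carries about $x=q\ln K$ at most, in units of $1/n$.

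This suggests the following calculation. Group each candidate with $s$ observed facts having $\lambda_z=\ell$. The candidate then receives $(x+s\ell)/(1+s)$. Each of these observed facts is accompanied by missing mass $c(\ell)$, which the model must also cover. The ratio of innovation to missing mass is

$$R(x,\ell,s):=\frac{\frac{x+s\ell}{1+s}+s\,c(\ell)}{x+s\,c(\ell)}.$$

The function $\Psi$ in (1) is the minimum of this ratio. We prove that no world and model do better, and then that the minimum is attained. The three lemmas of this section are proved in Appendix B.

**Lemma 4.1** (Properties of $\Psi$). *The function $\Psi$ is continuous and nonincreasing on $[0,\infty)$. For $x>0$ it lies in $(0,1)$ and equals $\min_{0\le\ell\le x,\ s>0}R(x,\ell,s)$. Moreover,*

$$\Psi(x)=\frac{1+2\sqrt x}{(1+\sqrt x)^2}\quad(0\le x\le2),\qquad \Psi(x)\sim R\big(x,\ln(x\ln x),x\big)\sim\frac{\ln x}x\quad(x\to\infty).$$

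### 4.1 A Lower Bound on the Innovation Rate

**Theorem 4.2** (Lower bound). *For every $\eta>0$ there is $T_0$ with the following property. Let $D_{\rm world}$ be $K$-Sparse and $q$-uncertain, and let $T\ge T_0$ satisfy $T\ge\min\{K,n,1/m\}$. Then every partition $\Pi$ that is a function of $X$ satisfies*

$$\mathbb E\,p^\Pi(U)\ge(1-\eta)\,\Psi(q\ln T)\,m.$$

The theorem covers every corpus size, and this needs care. For very large $n$, all of the missing mass may come from facts with $\lambda_y\gg\ln K$. In that situation every observed statement is typically repeated many times, and we let the prices respond to this. Put

$$L:=\ln(T\ln T),\qquad C:=2\ln L,\qquad n_*:=\min_{z\in O}n_z.$$

Call $y\in U$ *exceptional* if $\lambda_y>L+Cn_*$.

**Lemma 4.3** (Exceptional facts are negligible). *If $T\ge\min\{K,n,1/m\}$ and $L\ge2$, then*

$$\mathbb E\sum_{y\text{ exceptional}}\lambda_y\le\frac{6M}{\ln T}.$$

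**Lemma 4.4** (Counts rarely overshoot). $\ \mathbb E\sum_{z\in O}(n_*-4\lambda_z)_+\le3M$.

*Proof of Theorem 4.2.* If the theorem fails, there is a sequence of counterexamples with $T\to\infty$ along which $qL$ converges in $[0,\infty]$. Note that $L\sim\ln T$. All asymptotic notation below refers to this sequence.

**Case 1: $qL$ has a finite limit.** Fix any $x$ larger than the limit. Increasing $q$ preserves uncertainty, so we may take $q=x/L$. By continuity of $\Psi$, it suffices to prove $\mathbb E\,p^\Pi(U)\ge(\Psi(x)-o(1))m$.

Let $\delta:=4qC=o(1)$. For a function $h:[0,1]\to[0,x]$, use the prices

$$t_B:=(1-\delta)\big(h(\theta_B)+qCn_*\big).$$

These are functions of $X$, and they give

$$\mathrm{credit}(y)\ge(1-\delta)\kappa_y,\qquad \kappa_y:=\theta_y\lambda_y+(1-\theta_y)\Big(\frac{h(\theta_y)L}{x}+Cn_*\Big),$$

$$\mathrm{debit}(z)\le(1-\delta)\,\theta_z\big(h(\theta_z)-\lambda_z\big)_++\frac\delta4(n_*-4\lambda_z)_+.$$

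By Lemmas 3.1 and 4.4, it is enough to show

$$\mathbb E\Big[\sum_{y\in U\cap F}\kappa_y-\sum_{z\in O}\theta_z\big(h(\theta_z)-\lambda_z\big)_+\Big]\ge(\Psi(x)-o(1))M. \tag{8}$$

If $n\le C$, take $h=0$. Then $\lambda_y\le n\le Cn_*$, so $\kappa_y\ge\lambda_y$ and (8) holds.

We may therefore assume $n>C$, so that $n\to\infty$. Let $\rho:=1-\Psi(x)>0$. Set $h(0):=x$ and, for $\theta>0$,

$$h(\theta):=\min\Big\{x,\ \min_{0\le\ell\le x}\Big(\ell+\frac{\rho\,c(\ell)}\theta\Big)\Big\}.$$

This function has three properties:

1. $\theta(h(\theta)-\lambda)_+\le\rho\,c(\lambda)\mathbf 1[\lambda\le x]$ for all $\lambda\ge0$.
2. $h(\theta)\ge\min\{x,\rho\,c(x)\}>0$.
3. $\theta+(1-\theta)h(\theta)/x\ge\Psi(x)$.

The first two follow from the definition, since $c$ is decreasing. The third is clear for $\theta\in\{0,1\}$. For $0<\theta<1$ and $0\le\ell\le x$, (1) and the Cauchy-Schwarz inequality give

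$$x-\ell\le\rho\big(\sqrt x+\sqrt{c(\ell)}\big)^2\le\rho\Big(\frac x{1-\theta}+\frac{c(\ell)}\theta\Big).$$

Hence $(1-\theta)(x-h(\theta))\le\rho x$, which is property 3.

Consider a fact with $\lambda_y\le x$. By property 2, $\kappa_y\ge\lambda_y$ once $L$ is large. By property 1, its expected contribution to the second sum in (8), given $p$, is at most

$$\rho\,c(\lambda_y)(1-u_y)=\rho\,\lambda_yu_y\,\frac{1/u_y-1}{e^{\lambda_y}-1}\le(\rho+o(1))\lambda_yu_y.$$

The last step is uniform over $0<\lambda_y\le x$, because $1/u_y\le e^{\lambda_y+\lambda_y^2/n}$. The net expected contribution of this fact is thus at least $(\Psi(x)-o(1))\lambda_yu_y$.

A fact with $\lambda_y>x$ contributes nothing to the second sum. If it is unobserved and not exceptional, then $h\le x$ and property 3 give

$$\kappa_y\ge\theta_y\lambda_y+(1-\theta_y)\frac{h(\theta_y)}x(L+Cn_*)\ge\Psi(x)\lambda_y.$$

Summing over the facts and applying Lemma 4.3 proves (8).

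**Case 2: $x:=qL\to\infty$.** Define $b$ and $r$ by (6). Lemma 4.1 gives $r\sim\Psi(q\ln T)$, and by (7) we may assume $n+1>1/r$. Let $\gamma:=bC/L$. Since $b\le\ln L$, we have $\gamma(b+1)=o(1)$.

Use the price $b+\gamma n_*=qr(L+Cn_*)$ if $\theta_B\le r$, and the price $1/4$ otherwise. Every credit is at least $\min\{\lambda_y,1/4\}$. It is also at least $r\lambda_y$ unless $y$ is exceptional.

In a cell with $\theta_B>r$, the debit of $z$ is at most $\frac14\mathbf 1[\lambda_z<\frac14]$. In any other cell it is at most

$$r\big(b-(1-4\gamma)\lambda_z\big)_++r\gamma(n_*-4\lambda_z)_+\le rb\,\mathbf 1[z\in S]+r\gamma(n_*-4\lambda_z)_+,$$

where we used $(1-4\gamma)(b+1)\ge b$. Lemmas 3.1, 4.3 and 4.4 now give

$$n\,\mathbb E\,p^\Pi(U)\ge r\Big(1-\frac6{\ln T}-3\gamma\Big)M+\mathbb E\sum_{y\in S}Z_y.$$

The last term is nonnegative by Lemma 3.3. Both cases contradict the choice of the sequence. ∎

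### 4.2 Worlds That Attain the Bound

To dilute, a model must know which statements would be frequent if they were true. This seems to conflict with Regular Facts, because the absence of such a statement from the corpus is evidence against it. We choose a prior that cancels this evidence exactly.

**Theorem 4.5** (Matching constructions). *Let $K\to\infty$.*

*(a) Let $N\ge2K$ and $x:=K\ln K/N$. There are a corpus size $n\le K$, a $K$-Sparse meta-distribution on $N$ statements with Regular Facts, and a language model such that, uniformly in $N$,*

$$\mathbb E\,g(U)\le(1+o(1))\Psi(x)\,m,\qquad \mathbb E\,g(H)\le(1+o(1))\Big(1-\frac KN\Big)\Psi(x)\,m,$$

$$\mathbb E\,\mathrm{Mis}(g,p)=o(\Psi(x)\,m).$$

*(b) There are a distribution $p$ with at most $K$ facts, a corpus size $n\le K$, and an exactly calibrated model such that, with probability $1-o(1)$,*

$$0<g(U)\le(1+o(1))\frac{\ln\ln K}{\ln K}\,p(U).$$

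*Proof.* We begin with (a). By passing to subsequences, we may assume that $x$ converges in $[0,\infty]$.

If $x\to0$, let $p$ be uniform on a uniformly random $K$-set, let $n=1$, and let $g=p^{\{O,U\}}$. This $g$ is a function of $X$, is calibrated, and has $g(H)\le g(U)=p(U)$. This suffices, since $\Psi(x)\to1$ and $K/N\to0$.

Otherwise, write $\Lambda:=\ln K$. If $x$ has a finite positive limit, let $(\ell^*,s)$ minimize $R$ at that limit, and put $\ell:=\max\{\ell^*,1/\Lambda\}$. If $x\to\infty$, put $\ell:=\ln(x\ln x)$ and $s:=x$. In both cases $R(x,\ell,s)\sim\Psi(x)$. For large $K$ we also have $x,\ell,s\in[1/\Lambda,\Lambda]$ and $e^\ell\le\Lambda^2$.

**The world.** Set

$$\tau:=\frac KN\Big(1-\frac1\Lambda\Big),\qquad a:=\Lambda-30\ln\Lambda,\qquad k:=\Lambda^{20},\qquad k':=\frac{sk}{e^\ell-1},$$

and let $\zeta(w):=1-\tau+\tau e^w$. Fix disjoint sets $A,A'\subseteq\Omega$ with

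$$|A|=\lceil k\zeta(a)\rceil,\qquad |A'|=\lceil k'\zeta(\ell)/\tau\rceil.$$

Then $K\Lambda^{-13}\le|A|\le K\Lambda^{-10}+1$ and $|A'|=\Lambda^{O(1)}$. Define weights $w(y)=a$ on $A$, $w(y)=\ell$ on $A'$, and $w(y)=1/N$ elsewhere.

For a corpus size $n$ chosen below, draw a nonempty set $F$ with $|F|\le K$, with probability proportional to

$$\tau^{|F|}(1-\tau)^{N-|F|}\,w(F)^n.$$

Let $p(y):=w(y)/w(F)$ on $F$. The factor $w(F)^n$ cancels against the likelihood, so

$$\Pr[F,X]\ \propto\ \tau^{|F|}(1-\tau)^{N-|F|}\;\mathbf 1[O\subseteq F,\ |F|\le K]\;\prod_{i=1}^nw(X_i). \tag{9}$$

Given any $X$, the law of $F$ is invariant under permutations of $U$. Hence Regular Facts holds exactly.

**A typical corpus.** We use the standard device of conditioning independent variables (see Arratia and Tavaré, 1994). Under an auxiliary law $Q$, treat the statements independently. Put $y$ in $F$ with probability $\tau e^{w(y)}/\zeta(w(y))$. If $y\in F$, give it a $\mathrm{Poisson}(w(y))$ count $n_y$, and otherwise set $n_y=0$. Let

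$$G_n:=\Big\{|F|\le K,\ \sum_yn_y=n\Big\}.$$

By (9), $Q(\cdot\mid G_n)$ is exactly the joint law of the facts and counts in our world.

Under $Q$, a statement is unobserved with probability $1/\zeta(w(y))$, and is an unobserved fact with probability $\tau/\zeta(w(y))$. So the following five sets have binomial sizes, with means within $1$ of the listed targets.

| Set | $A\cap U$ | $A\cap U\cap F$ | $A'\cap O$ | $A'\cap U$ | $A'\cap U\cap F$ |
|---|---|---|---|---|---|
| Target | $k$ | $\tau k$ | $sk$ | $k'/\tau$ | $k'$ |

Every target is at least $\Lambda^{17}$. Let $\mathcal T$ be the event that all five sizes are within a factor $1\pm\Lambda^{-5}$ of their targets. The Chernoff bound gives $Q(\mathcal T^c)\le e^{-\Omega(\Lambda^7)}\le K^{-10}$.

Under $Q$, the mean of $|F|$ is at most $N\tau e^{1/N}+|A|+|A'|\le K-K/(2\Lambda)$, and its variance is at most $K$. The mean of $\sum_yn_y$ is at most $w(\Omega)=o(K)$, and this sum is positive on $\mathcal T$. By the inequalities of Chebyshev and Markov, $Q(G_1\cup\dots\cup G_K)=1-o(1)$.

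Fix $n\le K$ with $Q(G_n)\ge1/(2K)$. In the resulting world, $\mathcal T$ fails with probability at most $2K^{-9}$.

**The model.** Let $\Pi$ consist of the nonempty sets among

$$B_1=(A\cap U)\cup(A'\cap O),\quad B_2=A'\cap U,\quad B_3=A\cap O,\quad B_4=\Omega\setminus(A\cup A').$$

Put $v(y):=w(y)$ on $O$ and $v(y):=\tau w(y)$ on $U$. Let $g$ be the $\Pi$-coarsening of $v/v(\Omega)$. This is a function of $X$.

Let $W:=a|A|$ and $J:=k(x+s\,c(\ell))$. Note that $a\tau\sim x$, that $\ell k'=sk\,c(\ell)$, and that $w(B_4)\le1$. Also $J\ge\Lambda^{19}$ and $\Psi(x)\ge\Psi(\Lambda)\ge1/\Lambda$, so the cell $B_4$ is negligible in every estimate below.

Uniformly on $\mathcal T$ we have $w(F)\sim v(\Omega)\sim W$, and

$$w(F\cap U)\sim J,\qquad v(B_1)\sim k(x+s\ell),\qquad \theta_{B_1}\sim\frac1{1+s},\qquad v(B_2)\sim sk\,c(\ell).$$

It follows that

$$p(U)\sim\frac JW,\qquad g(U)\sim R(x,\ell,s)\frac JW\sim\Psi(x)\frac JW. \tag{10}$$

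The model is constant on $A\cap U$ and on $A'\cap U$. On $\mathcal T$, a fraction $1-\tau+o(1)$ of each of these sets lies in $H$. Since $\tau\le1/2$, we get $g(H)\sim(1-K/N)g(U)$.

Each level set of $g$ is a union of cells of $\Pi$, and coarsening does not increase total variation distance. So, on $\mathcal T$,

$$\mathrm{Mis}(g,p)\le\|g-p^\Pi\|_{\rm TV}\le\frac{\sum_{B\in\Pi}|v(B)-w(F\cap B)|}{w(F)}=O\Big(\frac{\Lambda^{-5}J}W\Big)=o\Big(\Psi(x)\frac JW\Big).$$

Finally, $\Psi(x)J/W\ge1/K$, so the event $\mathcal T^c$ contributes negligibly to all the expectations. This proves (a).

For (b), repeat the construction with $\tau=1$, $x=s=\Lambda$, $\ell=\ln(\Lambda\ln\Lambda)$ and $\Omega=A\cup A'$. Now $F=\Omega$ is deterministic and has at most $K$ elements. Since $v=w$, the model equals $p^\Pi$ exactly. The claim follows from (10) and $\Psi(\Lambda)\sim\ln\Lambda/\Lambda$. ∎

### 4.3 The Optimal Constants

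**Corollary 4.6** (Optimal missing mass bounds). *Let $\iota(K,N)$ and $\chi(K,N)$ be the largest constants such that*

$$\mathbb E\,g(U)\ge\iota\,\mathbb E\,p(U)-\mathbb E\,\mathrm{Mis}(g,p),\qquad \mathbb E\,g(H)\ge\chi\,\mathbb E\,p(U)-\mathbb E\,\mathrm{Mis}(g,p)$$

*for all corpus sizes, all $K$-Sparse meta-distributions on $N$ statements with Regular Facts, and all language models. As $K\to\infty$, uniformly in $N\ge2K$,*

$$\iota(K,N)\sim\Psi\Big(\frac{K\ln K}N\Big),\qquad \chi(K,N)\sim\Big(1-\frac KN\Big)\Psi\Big(\frac{K\ln K}N\Big).$$

*Proof.* For the lower bounds, apply Theorem 4.2 with $T=K$, $q=K/N$ and $\Pi=\mathcal B_g$, and then use (2). The upper bounds are Theorem 4.5(a). ∎

**Comparison with Earlier Bounds.** The corollary has the following special cases.

| Number of statements $N$ | Optimal constant $\chi$, up to a factor $1+o(1)$ |
|---|---|
| $N\gg K\ln K$ | $1$ |
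| $N\sim K\ln K$ | $3/4$ |
| $N\sim K\sqrt{\ln K}$ | $\ln\ln K/(2\sqrt{\ln K})$ |
| $N=2K$ | $\ln\ln K/\ln K$ |

In every row, (3) yields a constant of at most $1/(K+1)$. The bound (4) is vacuous once $n\ge N/K$, which in the last three rows happens after $O(\ln K)$ samples. The third row shows that vanishing density of facts, together with Regular Facts, does not force hallucination at any constant fraction of the missing mass.

## 5 Discussion

**When Dilution Matters.** By Proposition 3.2, dilution can remove a constant fraction of the missing mass only if $q\ln(1/m)$ is bounded away from zero. It therefore concerns well-covered sources in which each fact has few plausible alternatives. Our weighted worlds have $m=K^{-1+o(1)}$ and $n=K^{1-o(1)}$. They show that each of the three choices of $T$ in Theorem 4.2 is sharp.

**Limitations.** The sharp results are asymptotic, and their error terms decay slowly. For concrete parameters, Proposition 3.2 is the bound to use. The model in Theorem 4.5(a) has negligible miscalibration, but is not exactly calibrated. Its world also depends on $n$, which Appendix A shows to be necessary. We have not determined the exact least innovation rate when $m$ and $q$ are both fixed constants.

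## 6 Conclusion

Calibration does not preserve the missing mass, but on a typical corpus it preserves a $(1-o(1))\ln\ln K/\ln K$ fraction, and no larger fraction can be guaranteed. Uncertainty about unobserved statements raises the guarantee along the curve $\Psi$. Under Regular Facts, the transition from a vanishing fraction to the whole missing mass occurs when there are about $\ln K$ statements per fact.

## A Strengthening the Regular Facts Assumption

Kalai and Vempala also consider *Regular Probabilities*, under which $\pi(y):=\mathbb E[p(y)\mid X]$ is the same for all $y\in U$. This assumption limits dilution to a $K/N$ fraction of the missing mass, essentially by their argument. We show that Regular Facts at two consecutive corpus sizes has the same effect.

**Proposition A.1.** *Let $D_{\rm world}$ be $K$-Sparse, with $N\ge2K$. Suppose it has Regular Probabilities at size $n$, or Regular Facts at both sizes $n$ and $n+1$. Then every partition $\Pi$ that is a function of $X$ satisfies*

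$$\mathbb E[p^\Pi(U)\mid X]\ge\Big(1-\frac KN\Big)\mathbb E[p(U)\mid X].$$

*Proof.* We first show that $\pi(y)\le\pi(U)/(N-K)$ for all $y\in U$. This is immediate under Regular Probabilities.

Under the other hypothesis, fix distinct $y,y'\in U$ and let $d:=\mathbf 1[y\in F]-\mathbf 1[y'\in F]$. Regular Facts for $X$ gives $\mathbb E[d\mid X]=0$. For each $z\notin\{y,y'\}$, Regular Facts for the corpus $(X,z)$ gives $\mathbb E[p(z)d\mid X]=0$. This also holds, trivially, if that corpus has probability zero. Subtracting these identities from the first gives $\mathbb E[(p(y)+p(y'))d\mid X]=0$, that is,

$$\mathbb E\big[p(y)\mathbf 1[y'\in H]\mid X\big]=\mathbb E\big[p(y')\mathbf 1[y\in H]\mid X\big].$$

The same identity is trivial for $y'=y$. Summing over $y'\in U$ and using $H\subseteq U$, we obtain $(N-K)\pi(y)\le\mathbb E[p(y)|H|\mid X]\le\pi(U)$.

Next, $p(U)-p^\Pi(U)\le\sum_B(1-\theta_B)p(U\cap B)$. The conditional expectation of the right side is at most

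$$\frac{\pi(U)}{N-K}\sum_B|B|\theta_B(1-\theta_B)\le\frac{\pi(U)}{N-K}\cdot\frac{|O||U|}N\le\frac KN\,\pi(U).$$

Here we used the concavity of $\theta(1-\theta)$, and then $|O|\le K\le N/2$. ∎

## B Proofs Omitted from the Main Paper

*Proof of Lemma 3.3.* We drop the subscript $y$. As $x\to\infty$ we have $r(b+1)\to0$, so both coefficients in the definition of $Z_y$ lie in $[0,1/2]$. Also $n>x/b-1\gg(b+1)^2$, so $u\ge e^{-\lambda-\lambda^2/n}\ge e^{-b-1}/2$.

If $\lambda<1/4$, then $u\ge3/4$ and $1-u\le\lambda\le\frac43\lambda u$. Therefore

$$\mathbb E[Z_y\mid p]\ge\lambda u\Big(1-r-\frac13-\frac43rb\Big)\ge\frac{\lambda u}2\ge\frac{u(1-u)}2.$$

If $1/4\le\lambda\le b+1$, then $rb/u\le2e\,b^2/\ln^5x=o(1)$. Therefore

$$\mathbb E[Z_y\mid p]\ge u\Big(\frac14-r(b+1)-\frac{rb}u\Big)\ge\frac u8.\qquad∎$$

*Proof of Lemma 4.1.* Write $c=c(\ell)\in(0,1]$. The fraction in (1) is jointly continuous in $x$ and $\ell$, so the substitution $\ell=\sigma x$ with $\sigma\in[0,1]$ shows that $\Psi$ is continuous. For $x>0$ the fraction equals $(1-\ell/x)/(1+\sqrt{c/x})^2$. This is nondecreasing in $x$, is less than $1$, and is positive at $\ell=0$. Hence $\Psi$ is nonincreasing and lies in $(0,1)$.

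A direct calculation gives

$$1-R(x,\ell,s)=\frac{x-\ell}{x+c+x/s+sc}.$$

The denominator has minimum $(\sqrt x+\sqrt c)^2$, attained at $s=\sqrt{x/c}$. Thus $\Psi=\min R$.

Let $0<x\le2$, so that $x\le1+\sqrt x$. Since $c+\ell/2=(\ell/2)\coth(\ell/2)\ge1$, we have $\sqrt c\ge c\ge1-\ell/2$. Hence

$$(\sqrt x+\sqrt c)^2\ge(1+\sqrt x)^2\Big(1-\frac\ell{1+\sqrt x}\Big)\ge(1+\sqrt x)^2\Big(1-\frac\ell x\Big).$$

So the maximum in (1) is attained at $\ell=0$, which gives the stated formula.

For large $x$, write

$$\Psi(x)=\min_{0\le\ell\le x}\frac{\ell+2\sqrt{xc}+c}{(\sqrt x+\sqrt c)^2}.$$

The denominator is $(1+o(1))x$, uniformly in $\ell$. If $\ell\le\ln x-2\ln\ln x$, then $c\ge e^{-\ell}$ gives $2\sqrt{xc}\ge2\ln x$. So the numerator is always at least $(1-o(1))\ln x$.

Conversely, for $\ell=\ln(x\ln x)$ we have $xc\to1$, and

$$\Psi(x)\le R(x,\ell,x)\le\frac{1+\ell+xc}x\sim\frac{\ln x}x.\qquad∎$$

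*Proof of Lemma 4.3.* If $T\ge1/m$, the expectation is at most

$$\mathbb E\sum_{y:\lambda_y>L}\lambda_ye^{-\lambda_y}\le ne^{-L}\le\frac M{\ln T}.$$

Otherwise $T\ge\min\{K,n\}$, so at most $T$ statements have $\lambda_y>L$. Fix $p$ for the rest of the proof.

We first record a tail bound. Let $Y$ be binomial with mean at least $\lambda$, and let $\sigma:=1-1/L\ge1/2$. Then $1-e^{-\sigma C}\ge\sigma$, so

$$\Pr[\lambda>L+CY]\le e^{\sigma(\lambda-L)}\,\mathbb Ee^{-\sigma CY}\le e^{\sigma(\lambda-L)-\lambda(1-e^{-\sigma C})}\le e^{1-L}. \tag{11}$$

By a union bound over the statement attaining $n_*$, the expectation in the lemma, given $p$, is at most $\sum_{y\ne z}P(y,z)$. The sum runs over ordered pairs of facts, and

$$P(y,z):=\lambda_y\Pr[n_y=0,\ n_z\ge1,\ \lambda_y>L+Cn_z].$$

Rename the pair as $y_-,y_+$ so that $p(y_-)\le p(y_+)$, breaking ties by a fixed order. We claim that

$$P(y,z)\le\lambda_{y_-}\Pr\big[n_{y_-}=0,\ \lambda_{y_+}>L+Cn_{y_+}\big]. \tag{12}$$

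This is immediate if $y=y_-$. If $y=y_+$, replace every occurrence of $z$ in the corpus by $y$. For $j\ge1$ we have $p(y)p(z)^j\le p(z)p(y)^j$, so the multinomial formula gives

$$\lambda_y\Pr[n_y=0,\ n_z=j]\le\lambda_z\Pr[n_z=0,\ n_y=j].$$

Summing over the $j\ge1$ with $\lambda_y>L+Cj$ proves (12).

Given $n_{y_-}=0$, the count $n_{y_+}$ is binomial with mean at least $\lambda_{y_+}$. By (11), the right side of (12) is at most $\lambda_{y_-}u_{y_-}e^{1-L}\mathbf 1[\lambda_{y_+}>L]$. Each unordered pair occurs twice, so

$$\sum_{y\ne z}P(y,z)\le2Te^{1-L}\sum_y\lambda_yu_y=\frac{2e}{\ln T}\sum_y\lambda_yu_y.$$

Taking the expectation over $p$ completes the proof. ∎

*Proof of Lemma 4.4.* Since $n_*\le n_z$ for $z\in O$, it suffices to show $\mathbb E[(n_z-4\lambda_z)_+\mid p]\le e\lambda_zu_z$ for every $z$. If $p(z)\ge1/4$, the left side is zero. Otherwise, let $Y\sim\mathrm{Bin}(n-1,p(z))$. Given $p$,

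$$\mathbb E(n_z-4\lambda_z)_+\le\mathbb E\big[n_z\mathbf 1[n_z>4\lambda_z]\big]=\lambda_z\Pr[Y+1>4\lambda_z]\le\lambda_ze^{1-4\lambda_z+(e-1)\lambda_z}.$$

This is at most $e\lambda_ze^{-2\lambda_z}\le e\lambda_zu_z$. ∎
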